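# Nonstationary Covariance Functions from Correlations Valid in Finitely Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem of Paciorek and Schervish turns an isotropic correlation function into a nonstationary, locally anisotropic one on $\mathbb R^P$, provided the function is positive definite in every dimension. We give a modified formula, involving one scalar integral, that applies to every continuous correlation function valid in dimension $P+1$. For functions valid in dimension $P+4\alpha+1$, it can retain $\alpha$ mean square derivatives when the kernel matrices are $C^\alpha$. Both dimensions are optimal: no formula in the lag and the two kernel matrices preserves mean square continuity, or $\alpha$ derivatives, for all functions valid in one dimension fewer. For functions valid in dimension $(P^2+3P+6)/2+6\ell$, the integral disappears. The formula is then in closed form and preserves compact support and up to $\ell$ derivatives. The original theorem is recovered as $\ell\to\infty$.

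## The General Problem of Dimension

Attach a positive definite kernel matrix $\Sigma_i=\Sigma(x_i)$ to each input $x_i\in\mathbb R^P$, and write $h=x_i-x_j$ and $\bar\Sigma=(\Sigma_i+\Sigma_j)/2$. Building on Higdon, Swall, and Kern (1999), Paciorek (2003) and Paciorek and Schervish (2003) showed that

$$R^{PS}(x_i,x_j)=|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}|\bar\Sigma|^{-1/2}\,R\Big(\sqrt{h^T\bar\Sigma^{-1}h}\Big)\tag{1}$$

is positive definite if $R$ is positive definite in all dimensions. As in their work, "positive definite" for a covariance means that all its matrices are nonnegative definite.

This hypothesis excludes every correlation function that has compact support or takes a negative value. Fouedjio, Desassis, and Rivoirard (2014) point out the resulting loss of the spherical model. We ask how many dimensions are needed if the formula may be adjusted.

## Current Approaches

- Extensions of (1) allow varying smoothness, other means, several variables, and time (Stein 2005; Porcu, Mateu, and Christakos 2009; Kleiber and Nychka 2012; Allard, Benoit, and Obakrim 2025). They are built on Gaussian scale mixtures.
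- Closest to our construction are Gneiting (2002) and Schlather (2010), who add a variogram to the matrix in the quadratic form, again for Gaussian mixtures. We borrow this device and their way of checking validity one frequency at a time.
- Multiplying square roots of local spectral densities works whenever a spectral density exists (Pintore and Holmes 2004; Emery and Arroyo 2018). In general this leaves a $P$-dimensional oscillatory integral. Our formula is written in terms of $R$ itself.
- Particular compactly supported nonstationary families are given by Mateu, Fernández-Avilés, and Montero (2013) and Liang and Marcotte (2016). Porcu, Bevilacqua, and Genton (2020) and Emery and Porcu (2023) let scalar ranges vary in space-time and multivariate models. Noack et al. (2025) insert a Wendland function in (1), a case the original theorem does not cover.

## Stationary Correlation Functions

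Let $\Phi_N$ be the class of continuous $R$ with $R(0)=1$ such that $R(\|h\|)$ is positive definite on $\mathbb R^N$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $|\cdot|$ for the determinant of a matrix.

- By Schoenberg (1938), $R\in\Phi_N$ if and only if $R(\tau)=\int\Omega_N(r\tau)\,dF(r)$ for a probability measure $F$ on $[0,\infty)$, where
$$\Omega_N(\tau)=\Gamma(N/2)(2/\tau)^{N/2-1}J_{N/2-1}(\tau).$$
The members of every $\Phi_N$ are the mixtures of the functions $e^{-u\tau^2}$, $u\ge0$.

- For real $N>P$, $k=(N-P-2)/2$, and any positive definite matrix $M$, the Poisson integral for Bessel functions gives
$$|M|^{-1/2}\,\Omega_N\Big(r\sqrt{h^TM^{-1}h}\Big)=C_k\int_{\mathbb R^P}\cos(r\,\omega^Th)\,(1-\omega^TM\omega)_+^k\,d\omega.\tag{2}$$
Here $C_k>0$, and $y_+^k$ means $y^k$ for $y>0$ and $0$ otherwise. In particular, $\Omega_{N'}\in\Phi_N$ for all real $N'\ge N$.

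- Formula (1) must be changed if any finite dimension is to suffice. Take $R=\Omega_N$ with $N>P+2$, and $\Sigma_i\ne\Sigma_j$. By (2), the cross-spectrum is positive on $\{\omega^T\bar\Sigma\omega<1\}$. On part of this ellipsoid one of the two marginal spectra vanishes, which violates the Cauchy–Schwarz inequality.

## A Corrected Nonstationary Covariance Function

We enlarge $\bar\Sigma$ and then partly undo the enlargement with a damped Taylor polynomial. Fix an integer $\ell\ge0$ and set

$$d=\frac{P(P+1)}2,\qquad N_\ell=P+d+3+6\ell,\qquad \delta_{ij}=\tfrac12\|\Sigma_i-\Sigma_j\|.$$

- The enlarged correlation is
$$\Psi_{ij}(\delta)=|\bar\Sigma+\delta I|^{-1/2}\,R\Big(\sqrt{h^T(\bar\Sigma+\delta I)^{-1}h}\Big).$$

- For an integer $N$ with $P+1\le N\le N_\ell$, its average is
$$A_{ij}(\delta)=\mathbb E\,\Psi_{ij}(\delta/U),\qquad U\sim\text{Beta}\Big(\frac{N-P}2,\frac{N_\ell-N}2\Big),$$
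with $U=1$ when $N=N_\ell$. A function valid in a dimension above $N_\ell$ is handled by taking $N=N_\ell$.

- The damped Taylor operator is
$$\mathcal T_\ell g(\delta)=\sum_{n=0}^{\ell}b_{\ell,n}(-\delta)^ng^{(n)}(\delta),\qquad b_{\ell,n}=\frac1{n!}\prod_{s=0}^{n-1}\frac{2\ell-2s}{2\ell-s},$$
with $\mathcal T_\ell g(0)=g(0)$. Thus $\mathcal T_0g=g$ and $\mathcal T_1g=g-\delta g'$.

The proposed correlation function is

$$R^{NS}(x_i,x_j)=|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\,(\mathcal T_\ell A_{ij})(\delta_{ij}).\tag{3}$$

For $\ell=0$ and $N=N_0$, this is simply (1) with $\bar\Sigma$ replaced by $\bar\Sigma+\frac12\|\Sigma_i-\Sigma_j\|I$.

## Nonstationary Covariance in Finite Dimensions

**Theorem 1.** *Let $\ell\ge0$, $P+1\le N\le N_\ell$, and $R\in\Phi_N$. Then (3) is well defined and positive definite on $\mathbb R^P$ for every choice of $\Sigma(\cdot)$. When $\Sigma_i=\Sigma_j=\Sigma$, it equals $R(\sqrt{h^T\Sigma^{-1}h})$.*

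**Theorem 2.** *In the setting of Theorem 1:*

*(a) Let $0\le\alpha\le\ell$ be an integer and $N\ge P+4\alpha+1$. If the stationary process has $\alpha$ mean square derivatives and $\Sigma(\cdot)$ is $C^\alpha$, then the nonstationary process has $\alpha$ continuous mean square derivatives.*

*(b) If $\ell\ge1$ and $N\ge P+5$, then $|R^{NS}-R^{PS}|\le C\,\delta_{ij}^2/\lambda_{\min}(\bar\Sigma)^2$, where $C$ depends only on $P,N,\ell$.*

*(c) If $N=N_\ell$ and $R$ vanishes on $[1,\infty)$, then $R^{NS}=0$ whenever $h^T(\bar\Sigma+\delta_{ij}I)^{-1}h>1$.*

*(d) If $R$ is valid in all dimensions and we take $N=N_\ell$, then $R^{NS}\to R^{PS}$ pointwise as $\ell\to\infty$. Hence Theorem 1 implies the theorem of Paciorek and Schervish for continuous $R$.*

Throughout, $\alpha=0$ refers to mean square continuity.

To compare with other formulas, call $K(h,S,S')$ a *version* of $R$ if $K(h,S,S)=R(\sqrt{h^TS^{-1}h})$ and the matrix $K(x_i-x_j,\Sigma_i,\Sigma_j)$ is nonnegative definite for every finite list of pairs $(x_i,\Sigma_i)$. Locations may repeat; for continuous $K$ this makes no difference. The proof of Theorem 1 shows that (3) is a version.

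**Theorem 3.**

*(a) Let $\alpha\ge0$ be an integer, $R=\Omega_{P+4\alpha}$, and $\Sigma(x)=\exp(x^{(1)})I$, where $x^{(1)}$ is the first coordinate. No version of $R$ gives a process with $\alpha$ continuous mean square derivatives, although $R$ and $\Sigma(\cdot)$ are analytic.*

*(b) For $P\ge2$, formula (3) with $U=1$ is not a version of $\Omega_{N_\ell-1}$.*

*(c) Let $P\ge2$. Let the scalar $c(S,S')$ and the positive definite matrix $M(S,S')$ be symmetric in their arguments, with $c(S,S)=1$ and $M(S,S)=S$. Assume there is a matrix function $D$ such that, for all symmetric $A,B$ and as $\varepsilon\downarrow0$,*
$$c(I+\varepsilon A,I+\varepsilon B)\to1,\qquad M(I+\varepsilon A,I+\varepsilon B)=I+\varepsilon\Big\{\frac{A+B}2+D(A-B)\Big\}+o(\varepsilon).$$
*If $c\,R(\sqrt{h^TM^{-1}h})$ is a version of $R$ for every $R\in\Phi_N$, then $N>P+2+(d-1)/7$.*

Part (a) shows that the dimensions $P+1$ and $P+4\alpha+1$ are optimal. Part (b) shows that $N_\ell$ is the exact threshold for our closed form. Part (c) shows that no regular one-term formula improves on $N_0$ by more than a factor of seven.

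## Proof of Theorem 1

Put $m=(d+1)/2+\ell$ and $\kappa=m+2\ell=(N_\ell-P-2)/2$.

The coefficients $b_{\ell,n}$ are chosen so that
$$\mu_\ell(z)=\mathcal T_\ell e^{-z}=e^{-z}\sum_nb_{\ell,n}z^n$$
is the Matérn correlation of order $\ell+\frac12$. Its Fourier transform is

$$\int_{\mathbb R^d}\mu_\ell(s\|y\|)\,e^{-i\xi^Ty}\,dy=C\,s^{2\ell+1}(s^2+\xi^T\xi)^{-m},\qquad s>0.\tag{4}$$

For $a>\ell$, let $\varphi_a(t)=\mathcal T_\ell(1-t)_+^a$. For real $w$ and $\rho\ge0$, let

$$W_a(w,\rho)=\sum_{n=0}^\ell b_{\ell,n}\,a(a-1)\cdots(a-n+1)\,\rho^n(w-\rho)_+^{a-n}.$$

This function is continuous, vanishes for $\rho\ge w$, and equals $w^a\varphi_a(\rho/w)$ for $w>0$.

The key step is the following lemma. It concerns a Wendland-type function whose support radius is the sum of the heights of two points in a half-space. Studying truncated powers through Laplace transforms is classical (Askey 1973; Zastavnyi 2000).

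**Lemma.** *Let $e\in\mathbb R^d$ be a unit vector and $a>\ell$. The kernel*
$$H(X,Y)=W_a\big(\langle e,X+Y\rangle,\|X-Y\|\big)$$
*is positive definite on $\mathbb R^d$ if $a\ge\kappa$. For $d\ge2$, this condition is also necessary.*

*Proof.* Let $u=\langle e,X\rangle$ and $v=\langle e,Y\rangle$. Since $\|X-Y\|\ge|u-v|$, the kernel vanishes unless $u,v>0$. For $\eta\in\mathbb R^{d-1}$, define

$$L_\eta(u,v)=\int_{\mathbb R^{d-1}}W_a\Big(u+v,\sqrt{(u-v)^2+\|z\|^2}\Big)e^{-i\eta^Tz}\,dz.$$

This is real, symmetric, continuous, and polynomially bounded. By Fourier inversion and Bochner's theorem in $z$, the kernel $H$ is positive definite if and only if every $L_\eta$ is positive definite on $(0,\infty)$.

For $p,q>0$, let
$$G(p,q)=\int_0^\infty\!\!\int_0^\infty e^{-pu-qv}L_\eta(u,v)\,du\,dv.$$
Change variables to $w=u+v$ and $y=(u-v,z)$, and put $s=(p+q)/2$. Termwise integration gives

$$\int e^{-sw}W_a(w,\rho)\,dw=\Gamma(a+1)\,s^{-a-1}\mu_\ell(s\rho).$$

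The remaining integral over $y$ is (4), continued analytically to $i\xi=((p-q)/2,\,i\eta)$. The continuation is valid because $|p-q|/2<s$. Since $s^2-(p-q)^2/4=pq$, we obtain

$$G(p,q)=C\,(p+q)^{2\ell-a}\,(pq+\|\eta\|^2)^{-m},\qquad C>0.\tag{5}$$

Now put $\beta(p)=p+\|\eta\|^2/p$. Then
$$(p+q)(pq+\|\eta\|^2)=pq\,\{\beta(p)+\beta(q)\},$$
and therefore

$$G(p,q)=C\,(p+q)^{-(a-\kappa)}\,(pq)^{-m}\,\{\beta(p)+\beta(q)\}^{-m}.$$

For $\gamma>0$, the kernel $(x+y)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty e^{-tx}e^{-ty}t^{\gamma-1}dt$ is positive definite on $(0,\infty)$. By the Schur product theorem, $G$ is positive definite when $a\ge\kappa$.

It follows that $\iint g(u)g(v)L_\eta(u,v)\,du\,dv\ge0$ whenever $e^ug(u)$ is a real polynomial in $e^{-u}$. The function $e^{-u-v}L_\eta$ is integrable, so the Weierstrass theorem extends this inequality to continuous $g$ with compact support in $(0,\infty)$. Hence $L_\eta$ is positive definite.

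Conversely, suppose $d\ge2$ and $H$ is positive definite, and take $\|\eta\|=1$. Formula (5) extends analytically to $\operatorname{Re}p,\operatorname{Re}q>0$, because there $pq\notin(-\infty,0]$. The Cauchy–Schwarz inequality for $L_\eta$ gives
$$|G(p,q)|^2\le G(p,\bar p)\,G(\bar q,q).$$
Take $p=\varepsilon+2i$ and $q=\varepsilon+i/2$. As $\varepsilon\downarrow0$, the left side has exact order $\varepsilon^{-2m}$ and the right side has exact order $\varepsilon^{-2(a-2\ell)}$. Thus $a\ge m+2\ell=\kappa$. ∎

We now prove the theorem.

- **Reexpress the correlation.** Let $k=(N-P-2)/2\in[-\frac12,\kappa]$ and $w=1-\omega^T\bar\Sigma\omega$. By Schoenberg's representation and (2),
$$\Psi_{ij}(\delta)=C_k\iint\cos(r\,\omega^Th)\,(w-\delta\|\omega\|^2)_+^k\,d\omega\,dF(r).$$
If $k<\kappa$, then $U\sim\text{Beta}(k+1,\kappa-k)$, and for $0\le t<1$,
$$\mathbb E(1-t/U)_+^k=\frac1{B(k+1,\kappa-k)}\int_t^1(u-t)^k(1-u)^{\kappa-k-1}du=(1-t)^\kappa.$$
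For $k=\kappa$ the identity $\mathbb E(1-t/U)_+^k=(1-t)^\kappa$ is trivial. By Fubini's theorem,
$$A_{ij}(\delta)=C_k\iint_{w>0}\cos(r\,\omega^Th)\,w^k\big(1-\delta\|\omega\|^2/w\big)_+^\kappa\,d\omega\,dF(r).$$
For $n\le\ell$, the $n$th derivative of the integrand in $\delta>0$ is bounded by $C\delta^{-n}w^k$, which is integrable. So (3) is well defined. Since $\mathcal T_\ell$ commutes with dilations,
$$R^{NS}(x_i,x_j)=C_k|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\iint_{w>0}\cos(r\,\omega^Th)\,w^k\varphi_\kappa\Big(\frac{\delta_{ij}\|\omega\|^2}{w}\Big)d\omega\,dF(r).\tag{6}$$

- **Check each frequency.** Fix $\omega\ne0$ and identify the symmetric matrices with $\mathbb R^d$ through the Frobenius inner product. Put
$$e=\frac{\omega\omega^T}{\|\omega\|^2},\qquad X_i=e-\|\omega\|^2\Sigma_i,\qquad u_i=\langle e,X_i\rangle=1-\omega^T\Sigma_i\omega.$$
Then $\|e\|=1$, $w=(u_i+u_j)/2$, and $\delta_{ij}\|\omega\|^2=\|X_i-X_j\|/2$. The factor $w_+^k\varphi_\kappa(\cdot)$ in (6) therefore vanishes unless $u_i,u_j>0$, and in that case it equals
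$$2^{-k}(u_i+u_j)^{-(\kappa-k)}\,W_\kappa\big(\langle e,X_i+X_j\rangle,\|X_i-X_j\|\big).$$
By the Lemma and the Schur product theorem, this is a nonnegative definite matrix in $(i,j)$.

- **Integrate.** The matrices $\cos(r\,\omega^T(x_i-x_j))$ and $|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}$ are also nonnegative definite, so the same holds for (6). When $\Sigma_i=\Sigma_j$ we have $\delta_{ij}=0$, which gives the last assertion. ∎

Two extensions follow from this proof.

- **Varying shape.** As in Stein (2005), entry $(i,j)$ may use its own function $R_{ij}(\tau)=\int\Omega_N(r\tau)\,dF_{ij}(r)$. It suffices that the real matrix $(F_{ij}(B))$ be nonnegative definite for every Borel set $B$. Apply the Schur product theorem to its density with respect to $\sum_iF_{ii}$.
- **Restricted kernel matrices.** If all $\Sigma_i$ lie in an affine space of dimension $d'<d$, then $d$ may be replaced by $d'+1$ in $N_\ell$. Indeed, after a common translation orthogonal to $e$, the $X_i$ lie in a subspace of dimension at most $d'+1$ that contains $e$. For diagonal matrices and $P\ge2$, this gives $N_0=2P+4$.

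## Proof of Theorem 2

Substituting $\omega=\bar\Sigma^{-1/2}\xi$ in (6) gives

$$R^{NS}=C_k\frac{|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}}{|\bar\Sigma|^{1/2}}\iint_{\|\xi\|<1}\cos\big(r\,\xi^T\bar\Sigma^{-1/2}h\big)\,(1-\|\xi\|^2)^k\,\varphi_\kappa(\|Z\|)\,d\xi\,dF(r),\tag{7}$$

where
$$Z=\frac{\xi^T\bar\Sigma^{-1}\xi}{2(1-\|\xi\|^2)}\,(\Sigma_i-\Sigma_j).$$
Replacing $\varphi_\kappa$ by $1$ in (7) gives $R^{PS}$.

The compactly supported function $Z\mapsto\varphi_\kappa(\|Z\|)$ is $C^{2\ell}$. At $\|Z\|=1$ this holds because $\kappa-\ell>2\ell$. For the origin, note that $\mathcal T_\ell$ multiplies each power $t^n$ by a constant. That constant is zero for odd $n<2\ell+1$, because the Matérn function $\mu_\ell$ contains no such powers. Hence $\varphi_\kappa(t)=f_1(t^2)+t^{2\ell+1}f_2(t^2)$ near zero, with $f_1,f_2$ analytic.

**(a)** The assumption on the stationary process is equivalent to $\int r^{2\alpha}dF<\infty$. Differentiate the integrand of (7) at most $2\alpha$ times in $(x_i,\Sigma_i,x_j,\Sigma_j)$. Locally uniformly in these variables, the result is bounded by
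$$C(1+r)^{2\alpha}(1-\|\xi\|^2)^{k-2\alpha}.$$
This is integrable, since $k-2\alpha\ge-\frac12$. The covariance is therefore $C^{2\alpha}$, so the process indexed by pairs $(x,S)$ is $C^\alpha$ in mean square. Composing with the $C^\alpha$ map $x\mapsto(x,\Sigma(x))$ proves (a).

**(b)** For $\ell\ge1$, we have $|1-\varphi_\kappa(t)|\le Ct^2$ for all $t\ge0$. Also
$$\|Z\|\le\frac{\delta_{ij}}{\lambda_{\min}(\bar\Sigma)(1-\|\xi\|^2)}.$$
The determinant ratio in (7) is at most $1$, and $(1-\|\xi\|^2)^{k-2}$ is integrable because $k\ge\frac32$. The bound follows.

**(c)** Under the stated condition, $A_{ij}=\Psi_{ij}$ vanishes near $\delta_{ij}$.

**(d)** Write $R(\tau)=\int e^{-u\tau^2}d\nu(u)$. The Gaussian Fourier transform gives
$$\mathcal T_\ell\Psi_{ij}(\delta)=\pi^{-P/2}\iint\cos(2\sqrt u\,\omega^Th)\,e^{-\omega^T\bar\Sigma\omega}\,\mu_\ell(\delta\|\omega\|^2)\,d\omega\,d\nu(u).$$
Since $0\le b_{\ell,n}\le1/n!$ and $b_{\ell,n}\to1/n!$, we have $0\le\mu_\ell\le1$ and $\mu_\ell\to1$ pointwise. By dominated convergence, the integral tends to $\Psi_{ij}(0)$. ∎

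## Proof of Theorem 3

**(a)** Let $K$ be a version. Take vectors $f(x,S)$ that span a complex Hilbert space and have inner products given by $K$. Translations in $x$ act as a unitary group, which is strongly continuous because $R$ is continuous. Let $\Pi$ be its projection-valued spectral measure, given by Stone's theorem.

The measure $\|\Pi(\cdot)f(x,S)\|^2$ is the law of $S^{-1/2}\xi$, where $\xi$ consists of the first $P$ coordinates of a uniform unit vector in $\mathbb R^{P+4\alpha}$. Along the first coordinate axis the process is $Y(t)=f(te_1,e^tI)$.

If $\alpha=0$, the spectral measure of $Y(t)$ is carried by the sphere of radius $e^{-t/2}$. The unit vectors $Y(t)$ are then mutually orthogonal, so $Y$ is not continuous.

If $\alpha\ge1$, consider the shell $B_\varepsilon=\{e^{-\varepsilon/2}<\|\omega\|<1\}$. We have $\Pi(B_\varepsilon)Y(t)=0$ for $t\ge\varepsilon$. The density of $\xi$ is proportional to $(1-\|\xi\|^2)_+^{2\alpha-1}$, so $\|\Pi(B_\varepsilon)Y(0)\|$ has exact order $\varepsilon^\alpha$. Hence the difference quotient
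$$\Delta_\varepsilon=\varepsilon^{-\alpha}\sum_{n=0}^\alpha(-1)^{\alpha-n}\binom\alpha nY(n\varepsilon)$$
satisfies $\liminf_{\varepsilon\downarrow0}\|\Pi(B_\varepsilon)\Delta_\varepsilon\|>0$.

If $Y$ were $C^\alpha$, then $\Delta_\varepsilon$ would converge to some $\Delta$. Since $B_\varepsilon$ decreases to the empty set,
$$\|\Pi(B_\varepsilon)\Delta_\varepsilon\|\le\|\Delta_\varepsilon-\Delta\|+\|\Pi(B_\varepsilon)\Delta\|\to0,$$
a contradiction.

For (b) and (c) we use the following fact. If a version has cross-spectral densities that are continuous in $\omega$, then at each $\omega$ they form a positive definite kernel in $(S,S')$. This is Bochner's theorem applied to $h\mapsto\sum_{i,j}a_ia_jK(h,\Sigma_i,\Sigma_j)$.

**(b)** For $R=\Omega_{N_\ell-1}$, the exponent in (2) is $k=\kappa-\frac12>\ell$. With $U=1$, formula (3) has the continuous cross-spectral density
$$C_k|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\,W_k\big(1-\omega^T\bar\Sigma\omega,\ \delta_{ij}\|\omega\|^2\big).$$
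Take $\|\omega\|=1$ and $\Sigma_i=I-\varepsilon X_i$, with arbitrary symmetric $X_i$ and small $\varepsilon$. If (3) were a version, the homogeneity of $W_k$ would make the kernel of the Lemma positive definite with $a=\kappa-\frac12$. This is impossible, since $d\ge3$.

**(c)** Put $n=d-1$ and $k=n/14$, and suppose that $N\le P+2+2k$. Then $\Omega_{P+2+2k}\in\Phi_N$. By (2), the kernel $c\,|M|^{1/2}(1-\omega^TM\omega)_+^k$ is positive definite for each $\omega$.

*Step 1: pass to first order.* Take $S=I+\varepsilon A$, $S'=I+\varepsilon B$, and $\omega=(1-\varepsilon t)^{1/2}\theta$ with $\|\theta\|=1$. Divide by $\varepsilon^k$ and let $\varepsilon\downarrow0$. With $\gamma_\theta(A)=\theta^TD(A)\theta$, we find that

$$\Big(t-\tfrac12\theta^T(A+B)\theta-\gamma_\theta(A-B)\Big)_+^k\tag{8}$$

is positive definite in $(A,B)$ for every real $t$. The definition of $D$ makes it even and positively homogeneous of degree one, with $D(0)=0$.

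The $2\times2$ minor of (8) at the points $A$ and $0$ gives $\gamma_\theta(A)\ge|\theta^TA\theta|/2$. Thus both matrices $D(A)\pm A/2$ are nonnegative definite.

Integrating (8) against $e^{-st}dt$ shows that $e^{-s\gamma_\theta}$ is a positive definite function for every $s>0$. So $\gamma_\theta$ is a variogram, and $\sqrt{\gamma_\theta}$ is subadditive. Expanding $A$ in a basis shows that $\|D(A)\|\le C\|A\|$ and that $\gamma_\theta$ is continuous. The zero set $V_\theta$ of $\gamma_\theta$ is a linear space, and by compactness
$$\gamma_\theta(A)\ge c_\theta\operatorname{dist}(A,V_\theta)\quad\text{for some }c_\theta>0.$$
If $A\in V_\theta$, then $\{D(A)\pm A/2\}\theta=0$, so $D(A)\theta=A\theta=0$.

*Step 2: some $V_\theta$ is trivial.* The space $V_\theta$ depends only on the direction of $\theta$. Choose $\theta$ to minimize its dimension, and fix any $z\in\mathbb R^P$. If $A\in V_{\theta+\varepsilon z}$ has unit norm, then
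$$\gamma_\theta(A)=\varepsilon^2z^TD(A)z=O(\varepsilon^2).$$
So $A$ is within $O(\varepsilon^2)$ of $V_\theta$, and $A\theta=O(\varepsilon^2)$. Since $A(\theta+\varepsilon z)=0$, we get $Az=O(\varepsilon)$.

By minimality, $V_{\theta+\varepsilon z}$ contains $\dim V_\theta$ orthonormal elements. A subsequential limit of these, as $\varepsilon\downarrow0$, is a basis of $V_\theta$ whose members annihilate $z$. As $z$ was arbitrary, $V_\theta=\{0\}$.

*Step 3: an entropy bound.* Restrict (8), with $t=1$, to the $n$-dimensional space $\{A:\theta^TA\theta=0\}$. There $g=(1-\gamma_\theta)_+^k$ is continuous, compactly supported, and positive definite. Its Fourier transform $\hat g(\xi)=\int g(A)e^{-2\pi i\langle\xi,A\rangle}dA$ is therefore a bounded probability density.

Let $J=\int g^2=\int\hat g^2$, and write $\operatorname{Ent}(f)=-\int f\log f$. The entropic uncertainty inequality of Beckner (1975) states that
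$$\operatorname{Ent}(g^2/J)+\operatorname{Ent}(\hat g^2/J)\ge n(1-\log2).$$
Both entropies are finite here. Jensen's inequality and $\int\hat g=1$ give $\operatorname{Ent}(\hat g^2/J)\le-\log J$.

Under the density $g^2/J$, homogeneity gives $\gamma_\theta$ the $\text{Beta}(n,2k+1)$ distribution. Hence
$$\operatorname{Ent}(g^2/J)=\log J+2k\sum_{i=1}^n\frac1{2k+i}\le\log J+\frac n7\log8.$$
Together these bounds give $1\le\frac{10}7\log2$, which is false. ∎

## Nonstationary Spherical and Wendland Covariances

Take $P=2$, so that $N_0=8$ and $N_1=14$.

- The spherical model and the cardinal sine $\sin\tau/\tau$ belong to $\Phi_3$. Each has the nonstationary version
$$|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}\,\mathbb E\,\Psi_{ij}(\delta_{ij}/U),\qquad U\sim\text{Beta}\big(\tfrac12,\tfrac52\big).$$

- Write $M=\bar\Sigma+\delta_{ij}I$ and $\tau^2=h^TM^{-1}h$. Askey's function $(1-\tau)_+^5$ belongs to $\Phi_8$, so
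$$|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}|M|^{-1/2}(1-\tau)_+^5$$
is a correlation function for arbitrary kernel matrices.

- The function $(1-\tau)_+^{10}(1+10\tau)$ belongs to $\Phi_{14}$ (Wendland 1995). With $\ell=1$, formula (3) becomes
$$\frac{|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}}{|M|^{1/2}}(1-\tau)_+^9\Big[\Big(1+\frac{\delta_{ij}}2\operatorname{tr}M^{-1}\Big)(1-\tau)(1+10\tau)-55\,\delta_{ij}\,h^TM^{-2}h\Big].$$
This covariance is compactly supported and locally anisotropic. Its process is mean square differentiable whenever $\Sigma(\cdot)$ is $C^1$.

## Conclusions

Validity in all dimensions can be replaced by validity in one extra dimension, at the cost of a scalar integral. Each mean square derivative to be retained requires exactly four more dimensions. From dimension $N_\ell$ on, the covariance is in closed form and keeps compact support.

The construction has limitations. Below $N_\ell$, averaging over $U$ generally destroys compact support. The enlargement $\delta_{ij}I$ respects rotations and changes of scale but not general linear maps, so it depends on how the inputs are standardized. Finally, the best dimension for a one-term formula is determined only to within a factor of seven, and only among the regular formulas of Theorem 3(c).
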